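# Sharp Generalization Rates for the Flattest Interpolators of Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardhan, Taheri and Mazumdar (2026) study two-layer networks with a $c$-homogeneous activation that interpolate $n$ Gaussian samples in dimension $d$ and whose Hessian trace is minimal up to a constant. Their generalization bound concerns one network at a time and needs label noise $\zeta\ll 1/n$. We determine the error of the *worst* such network, at every noise level and for every activation in their class. For $d\lesssim n\le d^2/\log^c d$, its mean absolute error is of exact order $\sqrt{d/n}+\zeta$. Its squared error is of order $d/n+\zeta^2$ for polynomial activations and, up to powers of $\log(n/d)$, for all $c\le2$. For the remaining activations the squared error is at most $(d/n)^\beta+\zeta^2(n/d)^{1-\beta}$ up to such powers, with an explicit $\beta\in(\frac12,1)$ whose formula changes at $c=(3+\sqrt5)/2$. This exponent is optimal for $n\le d^{5/4}$. For $c>2$ the results cannot be explained by small outer weights, which guarantee nothing when $n\ll d^{c/2}$.

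## 1 Introduction

A wide network can fit its training set in many ways, and only some of them predict well. An old proposal is that the good fits are the flat ones (Hochreiter and Schmidhuber, 1997). Dinh et al. (2017) pointed out a difficulty: rescaling a neuron changes the Hessian and leaves the predictor alone. One can avoid it by considering only the *flattest* interpolators, whose Hessian trace is within a constant factor of the smallest possible.

Vardhan, Taheri and Mazumdar (2026), henceforth VTM, take this approach for two-layer networks of width $m\ge2n$ on Gaussian multi-index data. Their main theorem assumes approximation error and label noise of orders $m^{-1/2}n^{-1/2-\epsilon_1}$ and $m^{-1/2}n^{-1/2-\epsilon_2}$. It bounds the population loss by $n^{-\min\{1/2,\epsilon_1,\epsilon_2\}}$, up to logarithms, for an interpolator with unit inner weights whose outer weights are at most a prescribed constant times $1/m$. Its proof treats the inner weights as independent of the sample. VTM list larger noise, and uniformity over the flattest interpolators, as open problems. We therefore ask:

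> **Q1:** *Does flatness control the error of all interpolators at once, including those whose neurons depend on the data?*
>
> **Q2:** *How large can the error of a flattest interpolator be, and how much noise can be tolerated?*

### 1.1 Main Contributions

**Flatness controls every interpolator.** Theorem 1 answers Q1. Theorem 2 finds the order of the minimal trace at every noise level.

**Sharp rates for the flattest interpolators.** Put $c_\star=(3+\sqrt5)/2$ and

$$
\beta=\begin{cases}1,&1\le c\le2,\\[2pt] \dfrac{c}{2(c-1)},&2<c\le c_\star,\\[8pt] \dfrac{(c-1)^2}{2c(c-2)},&c>c_\star.\end{cases}
$$

**Informal Theorem (Thms. 3 and 4).** *Suppose the target is a network of bounded total weight and the noise has variance $\zeta^2$. The largest mean absolute error of a flattest interpolator is of order $\sqrt{d/n}+\zeta$. The largest squared error is as follows.*

| Activation | Squared error | Sharp up to |
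|---|---|---|
| even monomial | $d/n+\zeta^2$ | constants |
| $c\le2$, e.g. ReLU, LeakyReLU, ReLU$^2$ | $d/n+\zeta^2$ | $\log^{c+3}(n/d)$ |
| $c>2$, not a polynomial | $(d/n)^\beta+\zeta^2(n/d)^{1-\beta}$ | $(n/d)^{o(1)}$, for $n\le d^{5/4}$ |

For ReLU$^3$, for example, the rate is $(d/n)^{2/3}+\zeta^2(n/d)^{1/3}$. VTM suggest that a diverging signal-to-noise ratio should suffice for generalization. This is exactly the right condition in absolute error. In squared error it fails for every activation in the last row.

### 1.2 Comparison to Related Works

Our upper bounds are uniform over all weights. They allow any noise level, any approximation error and any constant in the definition of "flattest". Our lower bound shows that a vanishing rate at $n\asymp d$, as in VTM, cannot hold uniformly. For inner weights independent of the sample, Proposition 2 improves their rate from at best $n^{-1/2}$ to $n^{-1}$, up to logarithms.

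The closest uniform results are those of Wu and Su (2023) and Wen, Li and Ma (2023). They compare the trace of a bias-free ReLU network with its path norm. The latter obtain the rate $\tilde O(d/n)$ for noiseless XOR data, so the noiseless ReLU case of our upper bound should be credited to these works. A comparison with the path norm cannot give our bounds for $c>2$ (Proposition 1).

Ding et al. (2024) prove that, for the quadratic activation without noise, exact minimizers of the trace recover the target. Our lower bounds allow a factor of 3 in the trace and do not conflict with this.

**Organization.** Section 2 gives the setting, Sections 3 and 4 answer Q1 and Q2, and Section 5 outlines the arguments. Appendix A credits the techniques we borrow. Appendices B–D contain all proofs.

## 2 Setup

**Notation.** The constants $C,\kappa>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the activation unless stated otherwise. No logarithms are hidden. We write $\alpha=n/d$ and $Z\sim N(0,1)$. Population norms are $\|f\|_{L^r}$. For $v\in\mathbb R^n$, we put $\|v\|_{r,n}=n^{-1/r}\|v\|_r$, and we apply this norm to functions through their values on the sample.

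**Data, Model & Losses.** We observe $y_i=f^\star(x_i)+\xi_i$ for $i\le n$, with independent $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\zeta^2)$. A multi-index model has $f^\star(x)=\sigma^\star(\Theta^\star x)$, where $\Theta^\star$ has $m^\star$ orthonormal rows. We normalize $\|f^\star\|_{L^1}=1$ and put $\psi^\star=\|f^\star\|_{L^2}^2$. "With high probability" (w.h.p.) means with probability at least $1-C\psi^\star/d$.

Write $\sigma_\theta(x)=\sigma(\langle\theta,x\rangle)$. The network with weights $w=(a_j,\theta_j)_{j\le m}$ is $h_w=\sum_ja_j\sigma_{\theta_j}$. Let $F_S$ and $F$ be the empirical and population means of $\frac12(h_w(x)-y)^2$. An interpolator has $F_S(w)=0$. We study

$$
\mathcal E_1(w)=\|h_w-f^\star\|_{L^1},\qquad \mathcal E_2(w)=\|h_w-f^\star\|_{L^2}^2=2F(w)-\zeta^2.
$$

The excess loss $F(w)-\inf F$ is at most $\mathcal E_2(w)/2$, with equality if $f^\star$ is a network of width $m$.

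A *mixture* is a finite signed measure $\mu$ on $\mathbb S^{d-1}$. It has total variation $\|\mu\|$ and computes $h_\mu=\int\sigma_\theta\,d\mu$. The following assumptions are in force throughout.

**Assumption 1 (Activation, as in VTM).** $\sigma(u)=c'|u|^c$ for $u\ge0$ and $\sigma(u)=c''|u|^c$ for $u<0$, where $c\ge1$ and $c'+c''\neq0$.

Replacing $\sigma(u)$ by $\pm\sigma(\pm u)$, we may take $c'>0$ and $\mathbb E\sigma(Z)>0$.

**Assumption 2 (Target).** Some mixture $\mu^\star$ satisfies $\|\mu^\star\|\le A$ and $\|f^\star-h_{\mu^\star}\|_{L^8}\le\Delta$.

Neither $A$ nor $\Delta$ has to be small.

**Assumption 3 (Sizes).** $m\ge2n$, $d\ge C_0$ and $C_0d\le n\le d^2/\log^cd$, for a large constant $C_0$.

Some upper limit on $n$ is needed, since quadratic networks cannot interpolate noise beyond $n=d(d+1)/2$.

### 2.1 Flatness under Rescaling Symmetry

Define

$$
\Upsilon(w)=\frac1n\sum_i\|\nabla_wh_w(x_i)\|_2^2,
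$$

with the convention $\sigma'(0)=0$. At an interpolator this equals $\operatorname{tr}\nabla^2F_S(w)$, away from the kinks of $\sigma$. Let $\Upsilon_{\min}$ be its infimum over interpolators.

**Definition 1.** The set $\mathcal W_K$ of *$K$-flattest interpolators* consists of the interpolators with $\Upsilon(w)\le K\Upsilon_{\min}$.

Put $p=\frac{2c}{c+1}$ and $\gamma_c=c^{-c/(c+1)}+c^{1/(c+1)}$. Using the scale $\Upsilon^\star=d^{\frac c{c+1}}m^{-\frac{c-1}{c+1}}$ of VTM, we normalize flatness as

$$
\Lambda(w)=\big(\Upsilon(w)/(\gamma_c\Upsilon^\star)\big)^{1/p},
$$

and define $\Lambda_{\min}$ from $\Upsilon_{\min}$ in the same way. Let

$$
B_1(\theta)=\frac1n\sum_i\sigma_\theta(x_i)^2,\qquad B_2(\theta)=\frac1{nd}\sum_i\sigma'(\langle\theta,x_i\rangle)^2\|x_i\|_2^2,
$$

$$
\omega=B_1^{1/(2c)}B_2^{1/2},\qquad V(\mu)=\int\omega\,d|\mu|.
$$

Both $\sigma_\theta$ and $\omega(\theta)$ are $c$-homogeneous in $\theta$. So a signed measure on $\mathbb R^d$ with finite $c$-th moment can be turned into a mixture, by moving mass from $\theta$ to $\theta/\|\theta\|_2$ with weight $\|\theta\|_2^c$. This keeps the function and does not increase $V$. In particular, each network $w$ gives a mixture $\mu_w$.

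**Lemma 1 (Flatness is a weighted norm).**

*(a) Every network satisfies $V(\mu_w)\le\Lambda(w)$.*

*(b) Let $V(\mu)>0$ and $g\in L^2$. Some network $w$ of width $m$ agrees with $h_\mu$ on the sample and satisfies $\mathbb E[h_wg]=\mathbb E[h_\mu g]$ and $\Lambda(w)^p\le2V(\mu)^p$.*

## 3 Flatness Controls the Error of Every Interpolator

Set $\mathcal R=\alpha^{-1}$ if $\sigma$ is a polynomial, and $\mathcal R=\alpha^{-\beta}\log^{c+3}\alpha$ otherwise.

**Theorem 1 (Uniform bound).** *With high probability, every interpolator $w$ satisfies*

$$
\mathcal E_1(w)\lesssim\frac{\Lambda(w)+A}{\sqrt\alpha}+\zeta+\Delta,\qquad \mathcal E_2(w)\lesssim(\Lambda(w)+A)^2\,\mathcal R+\zeta^2+\Delta^2.
$$

**Theorem 2 (Minimal flatness).** *With high probability,*

$$
1+\zeta\sqrt\alpha\lesssim\Lambda_{\min}\lesssim A+(\zeta+\Delta)\sqrt\alpha.
$$

Thus $\Upsilon_{\min}\asymp\Upsilon^\star(1+\zeta^2n/d)^{c/(c+1)}$ whenever $A\lesssim1$ and $\Delta\lesssim\zeta+\sqrt{d/n}$.

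For inner weights fixed in advance, $\omega(\theta_j)\asymp1$ and flatness after rescaling is a norm of the outer weights. This reduction, used by VTM, loses essential information when neurons depend on the data.

**Proposition 1 (Small outer weights are not enough).** *Let $c>2$, $\zeta\le1$ and $n\le\kappa d^{c/2}$. With high probability, some interpolator with unit inner weights has*

$$
\|a\|_\infty\lesssim\frac{n}{d^{c/2}}\cdot\frac1m\qquad\text{and}\qquad\mathcal E_1(w)\ge1-\frac{Cn}{d^{c/2}}.
$$

## 4 The Flattest Interpolators Generalize at a Sharp Rate

**Theorem 3 (Upper bounds).** *With high probability, for all $K\ge1$ and all $w\in\mathcal W_K$,*

$$
\mathcal E_1(w)\lesssim K\Big(A\sqrt{d/n}+\zeta+\Delta\Big),\qquad \mathcal E_2(w)\lesssim K^2\big(A^2+(\zeta^2+\Delta^2)\alpha\big)\mathcal R.
$$

**Theorem 4 (Lower bounds).**

*(a) With high probability, some $w\in\mathcal W_3$ has $\mathcal E_1(w)\gtrsim\sqrt{d/n}+\zeta$, and hence $\mathcal E_2(w)\gtrsim d/n+\zeta^2$.*

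*(b) Suppose that $c>2$, that $\sigma$ is not a polynomial, and that $n\le d^{5/4}$. Fix $\epsilon>0$ and let the constants depend on it. With high probability, some $w\in\mathcal W_3$ has*

$$
\mathcal E_2(w)\gtrsim(1+\zeta^2\alpha)\,\alpha^{-\beta-\epsilon}.
$$

The lower bounds hold for every target. Together, the two theorems give a necessary and sufficient condition for learning a multi-index model, with no assumption on the rate of approximation. Call $k$ *active* if the $k$-th Hermite coefficient of $\sigma$ is nonzero.

**Corollary 1.** *Fix $K\ge3$ and a link $\sigma^\star$ that is an $L^8$ limit of polynomials whose Hermite expansions use only active degrees. As $d\to\infty$, $\sup_{\mathcal W_K}\mathcal E_1\to0$ in probability if and only if $n/d\to\infty$ and $\zeta\to0$.*

Every network is orthogonal to the inactive degrees, so this restriction comes from the architecture. For ReLU, the corollary covers every $L^8$ link that is an even function plus a linear one.

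The dimension drops out of the bound when the inner weights do not depend on the data.

**Proposition 2 (Fixed inner weights).** *Let $\theta_1,\dots,\theta_m$ be unit vectors independent of the sample. Assume, as VTM do, that $\|f^\star\|_{L^r}\le A_0r^{c/2}$ for all $r\ge1$. With probability $1-C/n$, every interpolator with these inner weights satisfies*

$$
\mathcal E_2(w)\lesssim\zeta^2+(\|a\|_1+A_0)^2\,\frac{\log^{c+3}(mn)}n.
$$

*Assumptions 2 and 3 are not needed here.*

## 5 Proof Sketches

**Upper bounds.** We clip each pre-activation at $6\sqrt{\log\alpha}$. Clipped networks obey uniform laws of large numbers. The discarded part can be very large when a neuron points at a few samples, but the Hessian charges for this. Indeed, $B_1$ and $B_2$ control the moments of orders $2c$ and $2c-2$ of the large pre-activations, whose second moment is always $O(1/\alpha)$. Hölder's inequality then bounds the discarded part by $\alpha^{-\beta}\omega(\theta)$. The change at $c_\star$ occurs when the available power of $B_1$ is used up.

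**Minimal flatness.** Averaging a neuron over Gaussian directions gives the function $(x^\top\Sigma x)^{c/2}$. Fitting noise thus becomes a problem about ellipsoids, which we solve by duality.

**Lower bounds.** We add to a very flat interpolator a mixture that vanishes on the sample. For Theorem 4(b), this mixture starts as a bump on a thin cone, whose $L^1$ norm and squared $L^2$ norm are both about $\alpha^{-\beta}$. We erase its sample values using the neurons for which Hölder's inequality above is tight.

## 6 Conclusion

For every homogeneous activation considered here, all flattest interpolators are consistent in absolute error exactly when $n/d\to\infty$ and $\zeta\to0$. In squared error, the rate and the tolerated noise depend on the activation through $\beta$.

**Remaining gaps.** For non-polynomial activations we determine the exponent of the squared error, but not the lower-order factors. Theorem 4(b) is proved only for $n\le d^{5/4}$.

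**Exact minimizers.** Our upper bounds cover exact minimizers of the trace. Our lower bounds do not, and these networks may do better.

**Algorithms.** We do not address how to find a flattest interpolator.

## References

- Bandeira, Maillard, Mendelson, Paquette (2024). Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Candès (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*
- Ding, Drusvyatskiy, Fazel, Harchaoui (2024). Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756.
- Dinh, Pascanu, Bengio, Bengio (2017). Sharp minima can generalize for deep nets. *ICML*.
- Hochreiter, Schmidhuber (1997). Flat minima. *Neural Computation*.
- Liang, Qiao, Wang, Parhi (2025). Stable minima of ReLU neural networks suffer from the curse of dimensionality. arXiv:2506.20779.
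- Mulayoff, Michaeli, Soudry (2021). The implicit bias of minima stability: a view from function space. *NeurIPS*.
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- Richter (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*.
- Rudelson, Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*
- Schapire, Freund, Bartlett, Lee (1998). Boosting the margin. *Ann. Statist.*
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Vardhan, Taheri, Mazumdar (2026). Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.
- Wen, Li, Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.
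- Wu, Su (2023). The implicit regularization of dynamical stability in stochastic gradient descent. arXiv:2305.17490.

## A Related Works

**Flatness as a weighted norm.** The rescaling computation in Lemma 1 is from VTM. Data-dependent norms also appear in Ding et al. (2024) and, for the top Hessian eigenvalue of ReLU networks with biases, in Mulayoff et al. (2021) and Liang et al. (2025).

**Fast rates.** Lemma 3 is an optimistic-rate bound of the kind studied by Srebro et al. (2010). We prove it by the sampling argument of Schapire et al. (1998), in order to keep track of the logarithms.

**Memorization and bumps.** Bubeck et al. (2020) approximately memorize labels with ReLU networks with biases, using total weight that is optimal up to logarithms. Like them, we reduce memorization to correlating with each residual. Lemma 4 gives exact, bias-free interpolation for all $c$, measured in $V$. It uses the identity perturbations familiar from ellipsoid fitting (see Bandeira et al., 2024) and a sparse/spread split as in Rudelson and Vershynin (2008). Building bumps from ridge functions is classical (Candès, 1999; Ongie et al., 2020).

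## B Preliminaries

We use symmetrization, contraction, Dudley's entropy bound, bounded differences, Gaussian concentration and Gaussian hypercontractivity in their textbook forms. Let $X$ be the matrix with rows $x_i$.

**(F1)** W.h.p., $\|X\|_{\rm op}\le3\sqrt n$ and $d/2\le\|x_i\|_2^2\le2d$ for all $i$.

**(F2)** Let $\chi$ be $\ell$-Lipschitz with $\chi(0)=0$. Then

$$
\sup_{\|\theta\|_2\le1}\Big|\frac1n\sum_i\chi(\langle\theta,x_i\rangle)-\mathbb E\chi(\langle\theta,x\rangle)\Big|
$$

has mean at most $4\ell/\sqrt\alpha$, by symmetrization and contraction. By Gaussian concentration it is at most $6\ell/\sqrt\alpha$ w.h.p.

**(F3)** A fixed mixture satisfies $V(\mu)\lesssim\|\mu\|$ w.h.p. Indeed, $\omega\le1+B_1+B_2$, and $\int(B_1+B_2)\,d|\mu|$ is an average of i.i.d. variables of $L^2$ norm $O(\|\mu\|)$, so Chebyshev's inequality applies. The same inequality gives $\|y-h_{\mu^\star}\|_{4,n}\lesssim\zeta+\Delta$ w.h.p.

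**(F4)** (Richter, 1957.) Given a finite positive measure and $N$ integrable functions, some positive measure with at most $N$ atoms gives these functions the same integrals.

**(F5)** (Bandeira et al., 2024, Lemma 2.1.) Let $\hat z_1,\dots,\hat z_n$ be independent and uniform on $\mathbb S^{D-1}$, and let $\Theta_{ij}=\langle\hat z_i,\hat z_j\rangle^2$. With probability at least $1-n^{-1}-2e^{-\kappa n}$,

$$
\|\Theta-\mathbb E\Theta\|_{\rm op}\le C\big(1/D+\sqrt n/D+n/D^2\big).
$$

Let $T=6\sqrt{\log\alpha}$, and let $\bar u$ be the projection of $u$ onto $[-T,T]$. Put $\bar\sigma(u)=\sigma(\bar u)$, and define $\bar\sigma_\theta$ and $\bar h_\mu$ accordingly. The next five lemmas are proved in Appendix D.

**Lemma 2 (Clipping).** *Let $\epsilon_i$ be independent uniform signs, independent of $X$. With high probability, for all unit $\theta$ and all mixtures $\mu$:*

1. *$B_1(\theta),B_2(\theta)\gtrsim1$, and hence $\|\mu\|\lesssim V(\mu)$.*
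2. *$\|h_\mu-\bar h_\mu\|_{1,n}\lesssim\alpha^{-\beta}V(\mu)$ and $\|h_\mu-\bar h_\mu\|_{L^2}\lesssim\|\mu\|/\alpha$.*
3. *$\big|\frac1n\sum_i\epsilon_i\bar h_\mu(x_i)\big|+\big|\|\bar h_\mu\|_{L^1}-\|\bar h_\mu\|_{1,n}\big|\lesssim\|\mu\|/\sqrt\alpha$.*

**Lemma 3 (Finite dictionaries).** *Let $N,R\ge2$, and fix a set of at most $N$ functions bounded by $b$. With probability $1-1/N$, every $f$ in its convex hull satisfies*

$$
\|f\|_{L^2}^2\lesssim\|f\|_{2,n}^2+b^2\Big(\frac{\log N\,\log^2R}n+\frac1{R^2}\Big).
$$

Let $D=2\lfloor d/4\rfloor$. Call a mixture *auxiliary* if its directions are supported on the last $D$ coordinates.

**Lemma 4 (Memorization).** *With high probability, every $v\in\mathbb R^n$ is interpolated by an auxiliary mixture with $V\lesssim\sqrt\alpha\,\|v\|_{4,n}$. If $c>2$, one can achieve $V\lesssim\sqrt\alpha\,\|v\|_{2,n}$.*

**Lemma 5 (Memorizing rare labels).** *Let $c>2$ and $n\le d^{5/4}$. With high probability, every $v\in\mathbb R^n$ is interpolated by an auxiliary mixture with $V\lesssim\|v\|_\infty+\alpha^\beta\|v\|_{1,n}$.*

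**Lemma 6 (Bumps).** *Suppose $\sigma$ is not a polynomial, and let $2\le k<d$. For each $\eta\in(0,1]$, some mixture of total variation $O(1)$ computes a function $\varphi$ of the first $k+1$ coordinates with $\mathbb E|\varphi|^r\asymp\eta^{cr+k}$ for all $r\ge1$. The constants depend only on $\sigma,k,r$.*

## C Main Proofs

### C.1 Proof of Lemma 1

Neuron $j$ contributes $B_1(\theta_j)+da_j^2B_2(\theta_j)$ to $\Upsilon$. The rescaling $(a_j,\theta_j)\mapsto(t^{-c}a_j,t\theta_j)$ changes this to $t^{2c}B_1+t^{-2}da_j^2B_2$. The infimum over $t>0$ is $\gamma_cd^{c/(c+1)}v_j^p$, where $v_j=|a_j|\omega(\theta_j)$. Hence the infimum of $\Lambda^p$ over all rescalings is

$$
m^{p-1}\sum_jv_j^p\ge\Big(\sum_jv_j\Big)^p. \tag{1}
$$

This proves (a).

For (b), write $d\mu=s\,d|\mu|$ with $s=\pm1$. Apply (F4) to $|\mu|$ and the $n+2$ functions $s(\theta)\sigma_\theta(x_i)$, $s(\theta)\mathbb E[\sigma_\theta g]$ and $\omega(\theta)$. We obtain at most $n+2$ neurons with the required sample values and correlation, and with $\sum_jv_j=V(\mu)$.

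Let $\tau=V(\mu)/(m-n-2)$. Split neuron $j$ into $\lfloor v_j/\tau\rfloor+1$ equal copies, and pad with zero neurons to width $m$. Every new $v_j$ is at most $\tau$, so the left side of (1) is at most

$$
\Big(\frac m{m-n-2}\Big)^{p-1}V(\mu)^p<2V(\mu)^p.
$$

Here we used that $m\ge2n$, $p<2$ and $n$ is large. A nearly optimal rescaling finishes the proof. ∎

### C.2 Proof of Theorem 1

We claim that w.h.p. every mixture satisfies

$$
\|h_\mu\|_{L^1}\le\|h_\mu\|_{1,n}+\frac{CV(\mu)}{\sqrt\alpha},\qquad \|h_\mu\|_{L^2}^2\lesssim\|h_\mu\|_{2,n}^2+V(\mu)^2\mathcal R. \tag{2}
$$

The first bound follows from Lemma 2, since $\beta>1/2$. If $\sigma$ is a polynomial, then $h_\mu$ is a polynomial of degree at most $c$. Hypercontractivity gives $\|h_\mu\|_{L^2}\lesssim\|h_\mu\|_{L^1}$, and the second bound follows.

For general $\sigma$, take a $1/\alpha$-net of the sphere with at most $(3\alpha)^d$ points. The function $\bar\sigma$ is $CT^{c-1}$-Lipschitz. By (F1), moving each direction to the net changes $\bar h_\mu$ by $O(T^{c-1}\|\mu\|/\alpha)$ in both $\|\cdot\|_{L^2}$ and $\|\cdot\|_{2,n}$. Apply Lemma 3 to the functions $\pm\bar\sigma_\theta$ on the net, with $b=CT^c$, $N=2(3\alpha)^d$ and $R=\alpha$. This gives

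$$
\|\bar h_\mu\|_{L^2}^2\lesssim\|\bar h_\mu\|_{2,n}^2+\|\mu\|^2\alpha^{-1}\log^{c+3}\alpha.
$$

Pointwise, $\bar h_\mu^2\le h_\mu^2+2|\bar h_\mu||h_\mu-\bar h_\mu|$ and $|\bar h_\mu|\le b\|\mu\|$. Lemma 2 therefore gives

$$
\|\bar h_\mu\|_{2,n}^2\le\|h_\mu\|_{2,n}^2+CT^c\alpha^{-\beta}V(\mu)^2.
$$

Together with $\|h_\mu-\bar h_\mu\|_{L^2}\lesssim V(\mu)/\alpha$, this proves (2).

Now apply (2) to $\mu=\mu_w-\mu^\star$. By Lemma 1 and (F3), $V(\mu)\lesssim\Lambda(w)+A$ and $\|h_\mu\|_{2,n}\lesssim\zeta+\Delta$. Since $\|f^\star-h_{\mu^\star}\|_{L^2}\le\Delta$, the theorem follows. ∎

### C.3 Proofs of Theorems 2 and 3

Let $V_{\min}$ be the infimum of $V$ over mixtures that interpolate $y$. Fitting $y-h_{\mu^\star}$ by Lemma 4 and using (F3) gives

$$
V_{\min}\lesssim A+(\zeta+\Delta)\sqrt\alpha.
$$

Conversely, let $\mu$ interpolate $y$. Since $\mathbb E|y_i|\ge\max\{1,\zeta\sqrt{2/\pi}\}$, Chebyshev's inequality and Lemma 2 give, w.h.p.,

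$$
\tfrac12\le\|y\|_{1,n}=\|h_\mu\|_{1,n}\lesssim V(\mu).
$$

If $\zeta>0$, take $\epsilon_i=\operatorname{sgn}\xi_i$. The same two tools give

$$
\frac\zeta2-\frac1{\sqrt\alpha}\le\frac1n\sum_i\big(|\xi_i|+\epsilon_if^\star(x_i)\big)=\frac1n\sum_i\epsilon_ih_\mu(x_i)\lesssim\frac{V(\mu)}{\sqrt\alpha}.
$$

Combining the last two displays,

$$
V_{\min}\gtrsim1+\zeta\sqrt\alpha. \tag{3}
$$

Lemma 1 gives $V_{\min}\le\Lambda_{\min}\le2V_{\min}$, which proves Theorem 2. Every $w\in\mathcal W_K$ has $\Lambda(w)\le K\Lambda_{\min}$, so Theorem 3 follows from Theorems 1 and 2. ∎

### C.4 Proof of Theorem 4

**A common step.** Suppose $h_\nu$ vanishes on the sample, $V(\nu)\le Q$, and $g\in L^2$. We claim that some $w\in\mathcal W_3$ satisfies

$$
\big|\mathbb E[(h_w-f^\star)g]\big|\ge\frac{V_{\min}}{10Q}\,\big|\mathbb E[h_\nu g]\big|. \tag{4}
$$

Choose an interpolating $\mu_0$ with $V(\mu_0)\le1.1V_{\min}$. Both mixtures $\mu_0\pm\frac{V_{\min}}{10Q}\nu$ interpolate and have $V\le1.2V_{\min}$. By the triangle inequality, one of them satisfies (4). Lemma 1(b) converts it into an interpolating network with

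$$
\Lambda(w)^p\le2(1.2)^2V_{\min}^p\le3\Lambda_{\min}^p.
$$

In both parts we take $h_\nu=\varphi-\tilde h$. Here $\varphi$ depends on the first few coordinates, and $\tilde h$ is an auxiliary interpolant of its sample values. If $g$ is a centered function of those first coordinates, then independence gives $\mathbb E[h_\nu g]=\mathbb E[\varphi g]$.

**Part (a).** Let $\varphi=\sigma_{e_1}$. By Chebyshev's inequality, $\|\varphi\|_{4,n}\lesssim1$ w.h.p. By (F3) and Lemma 4 we may take $Q=C\sqrt\alpha$. Let $g$ be $\operatorname{sgn}(\varphi-\mathbb E\varphi)$ minus its mean. Then $|g|\le2$ and $\mathbb E[\varphi g]=\mathbb E|\varphi-\mathbb E\varphi|\gtrsim1$. Now (3) and (4) give $\mathcal E_1(w)\gtrsim\alpha^{-1/2}+\zeta$.

**Part (b).** Fix an integer $k\ge\max\{2,c/\epsilon\}$. By part (a), we may assume that $\alpha$, and hence $d$, is large in terms of $k$. Take $\varphi$ from Lemma 6 with $\eta^{c+k}=\alpha^{-\beta}$, and put $r=2+k/c$. Then

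$$
\mathbb E|\varphi|+\mathbb E\varphi^2\lesssim\alpha^{-\beta},\qquad\mathbb E|\varphi|^r+\mathbb E|\varphi|^{2r}\lesssim\alpha^{-2\beta}\le\alpha^{-1}.
$$

By Chebyshev's inequality, $\|\varphi\|_{1,n}\lesssim\alpha^{-\beta}$ and $\|\varphi\|_{r,n}^r\lesssim\alpha^{-1}$, except with probability $O(\alpha/n)=O(1/d)$.

Interpolate $\varphi\mathbf 1\{|\varphi|\le1\}$ by Lemma 5, with $V\lesssim1$. The remainder satisfies $\|\varphi\mathbf 1\{|\varphi|>1\}\|_{2,n}^2\le\|\varphi\|_{r,n}^r$, so Lemma 4 interpolates it with $V\lesssim1$. By (F3), we may thus take $Q=C$.

Let $g=(\varphi-\mathbb E\varphi)/\sqrt{\operatorname{Var}\varphi}$. Since $\eta$ is small,

$$
(\mathbb E[\varphi g])^2=\operatorname{Var}\varphi\ge\kappa\eta^{2c+k}-C\eta^{2c+2k}\gtrsim\alpha^{-\beta(2c+k)/(c+k)}\ge\alpha^{-\beta-\epsilon}.
$$

The result follows from (3), (4) and Cauchy–Schwarz. ∎

### C.5 Proof of Corollary 1

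Necessity is Theorem 4(a). For sufficiency, by Theorem 3 it is enough to show that each $\Delta>0$ is attained for all large $d$, with $A$ independent of $d$.

Let $H_k$ be the orthonormal Hermite polynomials and $\sigma_k=\mathbb E[\sigma(Z)H_k(Z)]$. Put

$$
U_\rho(t)=\mathbb E\sigma\big(\rho t+\sqrt{1-\rho^2}\,Z\big)=\sum_k\rho^k\sigma_kH_k(t).
$$

Since $\|H_k\|_{L^8}\le7^{k/2}$, this is a power series in $\rho$ with values in $L^8$ near $\rho=0$. Its coefficients lie in the closed span of its values. Also, the functions $H_k(\langle u,\cdot\rangle)$ with $u\in\mathbb S^{m^\star-1}$ span the Hermite polynomials of degree $k$. Hence $\sigma^\star$ is within $\Delta/2$ in $L^8$ of a finite combination of functions $U_\rho(\langle u,\cdot\rangle)$.

Consider the law $N(\rho\Theta^{\star\top}u,(1-\rho^2)I_d/d)$ on directions. It has bounded $c$-th moment and computes

$$
\mathbb E_Z\,\sigma\big(\rho\langle u,\Theta^\star x\rangle+\sqrt{1-\rho^2}\,Z\|x\|_2/\sqrt d\big).
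$$

Its $L^8$ distance from $U_\rho(\langle u,\Theta^\star x\rangle)$ tends to zero, because $\|x\|_2/\sqrt d\to1$ in every $L^r$. ∎

### C.6 Proofs of Propositions 1 and 2

For Proposition 1, take $\theta_j=x_j/\|x_j\|_2$ for $j\le n$, and let $U_{ij}=\sigma_{\theta_j}(x_i)$. By (F1), $U_{jj}\gtrsim d^{c/2}$. Given $x_j$, the other entries of column $j$ are independent copies of $\sigma(Z)$. A fourth-moment bound and a union bound give $\sum_{i\ne j}|U_{ij}|\le Cn$ for all $j$, with probability $1-C/n$.

Hence $\|Ua\|_1\gtrsim d^{c/2}\|a\|_1$ for all $a$. The system $Ua=y$ is therefore solvable, and w.h.p. its solution has $\|a\|_1\lesssim nd^{-c/2}$. Splitting neurons as in Section C.1 makes every outer weight at most $\|a\|_1/(m-n)$. Finally, $\|h_w\|_{L^1}\lesssim\|a\|_1$, while $\|f^\star\|_{L^1}=1$. ∎

For Proposition 2, truncate the values of the $2m+2$ functions $\pm\sigma_{\theta_j}$ and $\pm f^\star/A_0$ at $b=C\log^{c/2}(mn)$. Each exceeds $b$ in absolute value with probability at most $(mn)^{-4}$. Truncation therefore changes each by $O(1/n)$ in $L^2$, and with probability $1-C/n$ it changes no sample value. Apply Lemma 3, with $N=4mn$ and $R=n$, to the truncated version of $(h_w-f^\star)/(\|a\|_1+A_0)$. Conclude using $\|h_w-f^\star\|_{2,n}=\|\xi\|_{2,n}\le2\zeta$, which holds with probability $1-C/n$. ∎

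## D Technical Tools and Missing Proofs

### D.1 Proof of Lemma 2

Write $u_i=\langle\theta,x_i\rangle$.

**Part 1.** Let $\chi(u)=\min\{1,(u-1)_+\}$. Both $\sigma^2$ and $(\sigma')^2$ are at least $(c')^2\chi$. Apply (F1) and (F2), using $\alpha\ge C_0$.

**Part 2.** The population bound follows from Cauchy–Schwarz and $\mathbb P(|Z|>T)\le2\alpha^{-18}$.

For fixed unit $\theta$, the quantity $\|(|X\theta|-T/4)_+\|_2$ is a 1-Lipschitz function of a standard Gaussian vector. Its mean is at most $(ne^{-T^2/32})^{1/2}\le\sqrt d$. So w.h.p. it is at most $4\sqrt d$ on a $\frac12$-net $\mathcal N$ of the sphere of size at most $5^d$.

The unit ball lies in $2\operatorname{conv}\mathcal N$. By convexity, $\|(|X\theta|-T/2)_+\|_2\le8\sqrt d$ for every unit $\theta$. Hence

$$
\frac1n\sum_iu_i^2\,\mathbf 1\{|u_i|>T\}\le\frac{256}\alpha.
$$

Let $M_r=\frac1n\sum_i|u_i|^r\mathbf 1\{|u_i|>T,\ \sigma(u_i)\ne0\}$. Then

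$$
\|\sigma_\theta-\bar\sigma_\theta\|_{1,n}\lesssim M_c,\qquad M_2\lesssim\alpha^{-1},\qquad M_{2c-2}\lesssim B_2,\qquad M_{2c}\lesssim B_1.
$$

If $c\le2$, then $M_c\le M_2\lesssim\omega(\theta)/\alpha$. If $c>2$, put

$$
(s,t)=\Big(0,\ \frac{c-2}{2(c-1)}\Big)\ \text{ if }c\le c_\star,\qquad (s,t)=\Big(\frac{c^2-3c+1}{2c(c-2)},\ \frac1{2c}\Big)\ \text{ if }c>c_\star.
$$

In both cases $\beta+s+t=1$ and $2\beta+(2c-2)s+2ct=c$. Since $c_\star$ is the larger root of $c^2-3c+1$, we also have $0\le s\le\frac12$ and $0\le t\le\frac1{2c}$. Hölder's inequality and part 1 give

$$
M_c\le M_2^\beta M_{2c-2}^sM_{2c}^t\lesssim\alpha^{-\beta}\omega(\theta).
$$

Integrate against $|\mu|$.

**Part 3.** The difference $|\bar\sigma(u)-\bar\sigma(v)|$ is at most $C|u-v|(|\bar u|+|\bar v|)^{c-1}$, and also at most $C(|\bar u|+|\bar v|)^c$. Multiply these bounds and use Cauchy–Schwarz. For $\theta,\theta'$ in the unit ball this gives

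$$
\|\bar\sigma_\theta-\bar\sigma_{\theta'}\|_{2,n}^2\le Q\|\theta-\theta'\|_2,\qquad Q=C\,\frac{\|X\|_{\rm op}}{\sqrt n}\sup_{\|\theta\|_2\le1}\Big(\frac1n\sum_i|\bar u_i|^{4c-2}\Big)^{1/2}.
$$

By (F2), the square of the supremum has mean at most $C+CT^{4c-3}/\sqrt\alpha\lesssim1$. Hence $\mathbb EQ\lesssim1$.

The class $\{\bar\sigma_\theta:\|\theta\|_2\le1\}$ contains $0$, and its empirical covering number at radius $\delta\sqrt Q$ is at most $(3/\delta^2)^d$. Dudley's bound gives

$$
\mathbb E\sup_\theta\Big|\frac1n\sum_i\epsilon_i\bar\sigma_\theta(x_i)\Big|\lesssim\alpha^{-1/2}.
$$

The same bound holds for the supremum over mixtures with $\|\mu\|\le1$. Symmetrization and contraction transfer it to the second term of part 3. Both suprema have bounded differences $CT^c/n$. They therefore exceed their means by $\alpha^{-1/2}$ with probability at most $\exp(-\kappa d/T^{2c})$. ∎

### D.2 Proof of Lemma 3

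Let $P$ and $P_n$ be the population and empirical measures. By Chernoff's bound, a fixed event $E$ satisfies $P(E)\le2P_n(E)+8s/n$ with probability at least $1-e^{-s}$.

For $1\le j\le J=\lceil\log_2R\rceil$, put $t_j=2^{-j}b$ and $k_j=\lceil64\cdot4^j\log R\rceil$. Apply the bound with $s=2k_j\log N$ to all events $\{|g|>3t_j/4\}$, where $g$ is an average of $k_j$ dictionary elements. The total failure probability is at most $\sum_jN^{-k_j}\le1/N$.

Given $f$, form $g$ by sampling $k_j$ elements from its convex representation. For each $x$, Hoeffding's inequality gives $|g(x)-f(x)|\le t_j/4$ except with probability $2R^{-2}$. Averaging over $g$,

$$
P(|f|>t_j)\le2P_n(|f|>t_j/2)+\frac{16k_j\log N}n+\frac6{R^2}.
$$

Multiply by $t_j^2$ and sum over $j$. The lemma follows from

$$
f^2\le t_J^2+4\sum_jt_j^2\mathbf 1\{|f|>t_j\},\qquad \sum_jt_j^2\mathbf 1\{|f|>t_j/2\}\le6f^2,\qquad\sum_jt_j^2k_j\lesssim b^2\log^2R.\qquad∎
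$$

### D.3 Gaussian Mixtures of Neurons

Let $z_i\in\mathbb R^D$ consist of the last $D$ coordinates of $x_i$, and let $\hat z_i=z_i/\|z_i\|_2$. The matrices $W_i=\hat z_i\hat z_i^\top-I/D$ are traceless and have Gram matrix $G_{ij}=\langle\hat z_i,\hat z_j\rangle^2-1/D$. By (F5) and standard tail bounds, w.h.p.

$$
\|G-I\|_{\rm op}\lesssim\frac{\sqrt n}d,\qquad\max_{i,j}|(G-I)_{ij}|\lesssim\frac{\log d}d,\qquad\frac D2\le\|z_i\|_2^2\le2D.
$$

In particular, $\frac12I\preceq G\preceq2I$. For symmetric $M$, put $q(M)=(\hat z_i^\top M\hat z_i)_{i\le n}$. We record three consequences.

**(G1)** If $M$ is traceless, then $\|q(M)\|_2^2\le2\|M\|_F^2$.

**(G2)** Every $b\in\mathbb R^n$ equals $q(M)$ for a traceless $M$ with $\|M\|_F^2\le2\|b\|_2^2$. Take $M=\sum_i(G^{-1}b)_iW_i$.

**(G3)** If $b\ge0$ and $\|b\|_1\le D$, then $\Sigma_b=I+\sum_ib_iW_i\succeq0$. Moreover, $q(\Sigma_b)=\mathbf 1+b+\varepsilon$, where $\varepsilon=(G-I)b$ satisfies

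$$
\|\varepsilon\|_2\lesssim\frac{\sqrt n}d\|b\|_2,\qquad\|\varepsilon\|_\infty\lesssim\log d,\qquad\varepsilon_i\ge-\frac{\|b\|_1}D.
$$

Put $\varrho_i=(\|z_i\|_2^2/D)^{c/2}\asymp1$. Let $\operatorname{cost}(v)$ be the infimum of $V(\mu)$ over auxiliary mixtures with $h_\mu(x_i)=\varrho_iv_i$ for all $i$. This function is subadditive and absolutely homogeneous. It suffices to prove Lemmas 4 and 5 for $\operatorname{cost}$.

Let $\Sigma\succeq0$ and $q=q(\Sigma)$. The law $N(0,\Sigma/D)$ on directions, divided by $\mathbb E\sigma(Z)$, takes the value $\varrho_iq_i^{c/2}$ at $x_i$. Under this law, Hölder's inequality gives $\mathbb E\omega\le(\mathbb EB_1)^{1/(2c)}(\mathbb EB_2)^{1/2}$. With powers of vectors taken coordinatewise, we get

$$
\operatorname{cost}(q^{c/2})\lesssim\Big(\frac1n\sum_iq_i^c\Big)^{\frac1{2c}}\Big(\frac1n\sum_iq_i^{c-1}\Big)^{\frac12}. \tag{5}
$$

In particular, the cost is $O(1)$ whenever $\|q\|_{c,n}\lesssim1$. This includes $q=\mathbf 1$.

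### D.4 Proof of Lemma 4

The set $\{v:\operatorname{cost}(v)\le C\}$ is convex and symmetric. By separation, it suffices to find, for each $\lambda\in\mathbb R^n$, a vector $v$ of cost $O(1)$ with

$$
|\langle\lambda,v\rangle|\gtrsim\begin{cases}\sqrt d\,n^{-1/4}\|\lambda\|_{4/3},&c\le2,\\ \sqrt d\,\|\lambda\|_2,&c>2.\end{cases}
$$

**Case I: $c\le2$.** Normalize $\|\lambda\|_{4/3}=1$ and set $b_i=\frac14\sqrt D\,\operatorname{sgn}(\lambda_i)|\lambda_i|^{2/3}$. By (G2), $b=q(M)$ for a traceless $M$ with $\|M\|_F^2\le D/8$.

The positive and negative parts $M_\pm$ of $M$ have a common trace $\tau D$, with $\tau\le1/2$. Put $\Sigma_\pm=(1-\tau)I+M_\pm\succeq0$ and $q^\pm=q(\Sigma_\pm)$. Then $q^+-q^-=b$. The matrices $\Sigma_\pm-I$ are traceless with Frobenius norm at most $\|M\|_F$, so (G1) gives $\|q^\pm-\mathbf 1\|_2^2\le D/4$.

Thus $t_i=\max\{1,q_i^+,q_i^-\}$ satisfies $\sum_it_i^2\lesssim n$. By (5), $v=(q^+)^{c/2}-(q^-)^{c/2}$ has cost $O(1)$. The mean value theorem and Hölder's inequality give

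$$
\langle\lambda,v\rangle\ge\frac12\sum_i\frac{|\lambda_ib_i|}{\sqrt{t_i}}\ge\frac{\big(\sum_i|\lambda_ib_i|^{4/5}\big)^{5/4}}{2\big(\sum_it_i^2\big)^{1/4}}\gtrsim\sqrt d\,n^{-1/4}.
$$

In the two remaining cases, normalize $\|\lambda\|_2=1$ and let $J=\{i:|\lambda_i|>2c/\sqrt D\}$.

**Case II: $c>2$ and $\|\lambda_{J^c}\|_2\le1/2$.** Changing the sign of $\lambda$ if necessary, the set $J_+=\{i\in J:\lambda_i>0\}$ satisfies $\|\lambda_{J_+}\|_2^2\ge3/8$. Define $b$ by $(1+b_i)^{c/2}=1+\sqrt D\lambda_i$ on $J_+$, and $b_i=0$ elsewhere.

On $J_+$ we have $b_i\le\sqrt D\lambda_i\le D\lambda_i^2/(2c)$. Hence $\|b\|_2\le\sqrt D$ and $\|b\|_1\le D/(2c)$. Let $q=q(\Sigma_b)$ and $v=q^{c/2}-\mathbf 1$. By (G3), $\|\varepsilon\|_2\lesssim\sqrt\alpha$ and

$$
\|q\|_{c,n}^c\lesssim1+\frac Dn+\frac\alpha n\log^{c-2}d\lesssim1.
$$

So $v$ has cost $O(1)$.

On $J_+$ we have $q_i\ge(1-\frac1{2c})(1+b_i)$, and Bernoulli's inequality gives

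$$
v_i\ge\tfrac34(1+\sqrt D\lambda_i)-1\ge\tfrac12\sqrt D\lambda_i.
$$

Off $J_+$ we have $|v_i|\lesssim|\varepsilon_i|\log^{c/2-1}d$. Since $\alpha\le d/\log^cd$,

$$
\langle\lambda,v\rangle\ge\tfrac3{16}\sqrt D-C\sqrt\alpha\,\log^{c/2-1}d\gtrsim\sqrt d.
$$

**Case III: $c>2$ and $\|\lambda_{J^c}\|_2>1/2$.** Split $z_i=(z_i',z_i'')$ into halves and put $Y(t)=\sum_it_iz_i'z_i''^\top$. We claim that w.h.p. the nuclear norm satisfies

$$
\|Y(t)\|_*\gtrsim D^{3/2}\quad\text{on}\quad\mathcal F=\Big\{t:\|t\|_2\le2,\ \sum_it_i^2\mathbf 1\{|t_i|\le4c/\sqrt D\}\ge\tfrac1{16}\Big\}. \tag{6}
$$

Condition on the $z_i'$, assuming that they satisfy the bounds of Section D.3 in dimension $D/2$. Fix $t\in\mathcal F$, and let $S=\sum t_i^2z_i'z_i'^\top$, where the sum is over indices with $|t_i|\le4c/\sqrt D$. Then $\operatorname{tr}S\asymp D$. With the sum over the same indices, the Gram bound gives

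$$
\|S\|_F^2\le\frac{2(\operatorname{tr}S)^2}D+2\sum t_i^4\|z_i'\|_2^4\lesssim D.
$$

By the Paley–Zygmund inequality, $S$ has $k\gtrsim D$ eigenvalues that are at least $\kappa$.

The columns of $Y(t)$ are i.i.d. centered Gaussian vectors with covariance $\succeq S$. So $\|Y(t)\|_*$ stochastically dominates $\sqrt\kappa\,\|\Xi\|_*$, where $\Xi$ is a standard Gaussian $k\times D/2$ matrix. We have

$$
\mathbb E\|\Xi\|_*\ge\frac{(\mathbb E\|\Xi\|_F)^2}{\mathbb E\|\Xi\|_{\rm op}}\gtrsim D^{3/2},
$$

and the nuclear norm is $\sqrt D$-Lipschitz. Thus (6) holds at a fixed $t$ except with probability $e^{-\kappa D^2}$.

Next, $Y(t)$ is an off-diagonal block of $\sum_it_i\|z_i\|_2^2W_i$. On the event of Section D.3, this gives $\|Y(t)\|_*\lesssim D^{3/2}\|t\|_2$ for all $t$. It is therefore enough to check (6) on a net of $\mathcal F$ of small constant radius. Such a net has $e^{Cn}$ points, and $n\le d^2/\log^cd$. A union bound proves (6).

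Now take $t_i=\lambda_iD/\|z_i\|_2^2$, so that $t\in\mathcal F$. Choose an orthogonal matrix $O$ with $\langle O,Y(t)\rangle=\|Y(t)\|_*$, and put

$$
M=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad s=q(M).
$$

Then $|s_i|\le1$, $\|s\|_2\le\sqrt{2D}$ by (G1), and $\langle\lambda,s\rangle=2\|Y(t)\|_*/D\gtrsim\sqrt D$. For $0<\delta\le1/2$, the vector $v=q(I+\delta M)^{c/2}-\mathbf 1$ has cost $O(1)$, and $v_i=\frac c2\delta s_i+O(\delta^2s_i^2)$. Hence

$$
\langle\lambda,v\rangle\ge(\kappa\delta-C\delta^2)\sqrt D.
$$

A small constant $\delta$ completes the proof. ∎

### D.5 Proof of Lemma 5

Put $s=\alpha^{1/(c-1)}$ if $c\le c_\star$, and $s=\alpha^{1/(c-2)}$ otherwise. In both cases

$$
s^{c-2}\le\alpha\le s^{c-1},\qquad s\le\alpha^{1.7},\qquad\alpha\le d^{1/4}.
$$

Let $\ell=\lfloor D/s\rfloor\asymp d/s$. For a set $J$ with $|J|\le\ell$, take $b=s\mathbf 1_J$ and $q=q(\Sigma_b)$. By (G3), $\|\varepsilon\|_2^2\lesssim s\alpha$ and $\|\varepsilon\|_{c,n}^c\lesssim(s/d)\log^{c-2}d\lesssim1$. Therefore

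$$
\frac1n\sum_iq_i^c\lesssim1+\frac{\ell s^c}n\lesssim\frac{s^{c-1}}\alpha,\qquad\frac1n\sum_iq_i^{c-1}\lesssim1+\frac{\ell s^{c-1}}n\lesssim1.
$$

Write $q^{c/2}=\mathbf 1+H\mathbf 1_J+\delta$, where $H=(1+s)^{c/2}-1\ge s^{c/2}$. The mean value theorem gives $|\delta_i|\lesssim|\varepsilon_i|(s\log d)^{c/2-1}$, so

$$
\|\delta\|_2^2\lesssim s^{c-1}\alpha\log^{c-2}d\le\alpha^{3.7}\log^{c-2}d\lesssim d.
$$

By Lemma 4, $\operatorname{cost}(\delta)\lesssim1$. With (5), we obtain

$$
\operatorname{cost}(\mathbf 1_J)\lesssim\Gamma:=s^{-c/2}(s^{c-1}/\alpha)^{1/(2c)}.
$$

Substituting either value of $s$ shows that $\Gamma\le1$ and $\Gamma s\alpha=\alpha^\beta$.

The vectors $\mathbf 1_J$ with $|J|\le\ell$ are the vertices of $\{v\in[0,1]^n:\|v\|_1\le\ell\}$. Treating positive and negative parts separately, every $v$ satisfies

$$
\operatorname{cost}(v)\lesssim\Gamma\max\{\|v\|_\infty,\|v\|_1/\ell\}\lesssim\|v\|_\infty+\alpha^\beta\|v\|_{1,n}.\qquad∎
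$$

### D.6 Proof of Lemma 6

The Fourier transform of $\sigma$ is a homogeneous tempered distribution. On each open half-line it is a constant times $|t|^{-c-1}$. The two constants are not both zero, since $\sigma$ is not a polynomial.

Choose a real even Schwartz function $\rho\ne0$ with $\hat\rho$ supported in $\{1\le|t|\le2\}$, and put $\psi=\sigma*\rho$. Then $\hat\psi$ is smooth, nonzero and supported in the same set. For $v\in\mathbb R^k$, define

$$
\Phi(v)=\int_{\mathbb S^{k-1}}(1+u_1)\,\psi(\langle u,v\rangle)\,du.
$$

By Fourier inversion and polar coordinates, for $t>0$ and $u\in\mathbb S^{k-1}$,

$$
\hat\Phi(tu)=C_k\,t^{1-k}\big[(1+u_1)\hat\psi(t)+(1-u_1)\hat\psi(-t)\big].
$$

This is smooth and compactly supported. Taking $u=\pm e_1$ shows that it is not identically zero. So $\Phi$ is a nonzero Schwartz function.

Write the first $k+1$ coordinates of $x$ as $(x_0,x')\in\mathbb R\times\mathbb R^k$, and set

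$$
\varphi(x)=\int_{\mathbb S^{k-1}}\int_{\mathbb R}\sigma\big(\eta tx_0+\langle u,x'\rangle\big)(1+u_1)\rho(t)\,dt\,du.
$$

The corresponding mixture has total variation at most $C_k\int(1+|t|)^c|\rho(t)|\,dt$. Since $\sigma$ is homogeneous and $\rho$ is even,

$$
\varphi(x)=|\eta x_0|^c\,\Phi\big(x'/|\eta x_0|\big).
$$

With $\phi_k$ the standard Gaussian density on $\mathbb R^k$, a change of variables gives

$$
\mathbb E|\varphi|^r=\eta^{cr+k}\;\mathbb E\Big[|Z|^{cr+k}\int|\Phi(v)|^r\phi_k(\eta|Z|v)\,dv\Big].
$$

Since $\phi_k(|Z|v)\le\phi_k(\eta|Z|v)\le\phi_k(0)$, the last expectation lies between two positive constants that do not depend on $\eta$. ∎
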